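# The Exact Worst-Case Convergence Exponent, under a Source Condition, of a Hybrid Method for Variational Inequalities, Equilibrium Problems, and Hierarchical Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hybrid method of Bnouhachem and Hamdi in a real Hilbert space. We prove its strong convergence without their conditions on the variation of the auxiliary parameters, and we then determine its speed. Suppose that the associated implicit curve converges with order $\gamma\in(0,1]$ and that the auxiliary parameters settle fast enough. For every strictly decreasing step sequence $\alpha_n\to0$ with $\liminf n\alpha_n$ large enough, we find the exact worst-case exponent of the norm error. It is given by a covering number of the graph of the steps. Among steps of order $1/n$ it takes every value in $[3\gamma/4,\gamma]$: harmonic steps give $3\gamma/4$, and almost piecewise constant dyadic steps give $\gamma$. The lower bounds already hold for Halpern's iteration in a separable Hilbert space.

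## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection. Given $B_1,B_2:C\to H$ and $\mu_1,\mu_2>0$, the system of variational inequalities of Ceng et al. [2] asks for $(x^*,y^*)\in C\times C$ with

$$\langle\mu_1B_1y^*+x^*-y^*,x-x^*\rangle\ge0,\quad\langle\mu_2B_2x^*+y^*-x^*,x-y^*\rangle\ge0,\quad\forall x\in C.\tag{1}$$

We write $S^*$ for the set of first components of solutions. Given $F:C\times C\to\mathbb R$ and $D:C\to H$, the mixed equilibrium problem asks for $x\in C$ with

$$F(x,y)+\langle Dx,y-x\rangle\ge0,\quad\forall y\in C.\tag{2}$$

Its solution set is $\mathrm{MEP}(F)$.

**Definition 1.** A mapping $T:C\to H$ is

(a) *nonexpansive* if it is $1$-Lipschitz, and a *$\rho$-contraction* if it is $\rho$-Lipschitz with $0\le\rho<1$;

(b) *$\eta$-inverse strongly monotone*, with $\eta>0$, if $\langle Tx-Ty,x-y\rangle\ge\eta\|Tx-Ty\|^2$ on $C$;

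(c) a *$k$-strict pseudocontraction*, with $0\le k<1$, if $\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2$ on $C$.

Let $T_i:C\to C$, $i\ge1$, be strict pseudocontractions, let $S:C\to H$ be nonexpansive, and let $f:C\to H$ be a $\rho$-contraction. Put $\Omega=S^*\cap\mathrm{MEP}(F)\cap\bigcap_i\mathrm{Fix}(T_i)$. For $\tau\ge0$, the regularized hierarchical problem is to find $z\in\Omega$ with

$$\langle(I-f)z+\tau(I-S)z,x-z\rangle\ge0,\quad\forall x\in\Omega.\tag{3}$$

For one nonexpansive mapping $T$, Moudafi and Maingé [3] treated hierarchical problems by an implicit scheme, and Yao et al. [4] used the explicit scheme

$$x_{n+1}=P_C[\alpha_nf(x_n)+(1-\alpha_n)T(\beta_nSx_n+(1-\beta_n)x_n)].$$

Gu et al. [5] passed to countable families. Bnouhachem and Hamdi [1] added (1) and (2), the latter through resolvent parameters $r_n$, and obtained Algorithm 7 below. Their Theorems 14 and 15 state that $x_n\to z$ when $\beta_n/\alpha_n\to\tau$, for $\tau=0$ and $0<\tau<\infty$ respectively. Both assume that $\{\beta_n\}$ and $\{r_n\}$ have bounded variation. The second also assumes

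$$|r_n-r_{n-1}|+|\alpha_n-\alpha_{n-1}|+|\beta_n-\beta_{n-1}|=o(\alpha_n\beta_n),\qquad|\beta_n^{-1}-\beta_{n-1}^{-1}|=O(\alpha_n).\tag{4}$$

Its proof uses a bound on $(1-\beta_n)/\beta_n$, which is unavailable because $\beta_n\to0$. Neither theorem gives a rate.

The simplest instance of the method is Halpern's iteration [6, 7], whose implicit companion is Browder's curve [8]:

$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n,\qquad\xi_a=au+(1-a)T\xi_a.\tag{5}$$

Suitable steps of order $1/n$ give the residual $\|x_n-Tx_n\|=O(1/n)$ [9], but a rate for $\|x_n-z\|$ needs information about the data. Barros et al. [10] obtained such rates under Hölder error bounds. Sulaver [11] did so for a scheme involving (1), an equilibrium problem and a countable family, without the mapping $S$, and also removed variation conditions for that scheme. Kohlenbach and Pinto [12] transfer rates from each scheme in (5) to its own viscosity version.

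We assume no error bound. Our polynomial rates use the *source condition*

$$\|\xi_a-z\|=O(a^\gamma)\quad(a\to0),\qquad0<\gamma\le1,\tag{6}$$

for the implicit curve of the method. A Hölder error bound implies (6) for some $\gamma$ (Corollary 16). The converse fails. For linear $T$ in (5), condition (6) holds whenever $u-z$ lies in the range of $I-T$, while an error bound forces that range to be closed. In this linear case, with $\alpha_n=1/(n+1)$ and $x_1=u$, (5) gives the Cesàro and Abel means, whose rates are a classical subject [13].

In this paper we prove the following.

1. The variation conditions on $\{\beta_n\}$ and $\{r_n\}$, and condition (4), can be deleted. If $r_n=r+O(\alpha_n)$, an error estimate in terms of the curve holds for all data and all admissible steps (Theorem 11).
2. Suppose also that (6) holds, that $\beta_n/\alpha_n=\tau+O(\alpha_n^\gamma)$, and that $(1-\rho)\liminf n\alpha_n>\gamma$. Then this estimate gives the exact worst-case exponent for the given steps, however irregular they are (Theorem 13). This is our main result.
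3. Under the same assumptions, smooth power steps never attain the exponent $\gamma$ in the worst case. Almost piecewise constant dyadic steps do, and no admissible steps do better (Corollaries 14 and 15).

Comparing the iterates with a point of the curve is an old idea. See Shioji and Takahashi [14], the Tauberian theorem of Ziliotto [15], and the tracking analysis of Chen [16], which also considers parameters held constant over episodes. We compare $x_n$ instead with two points whose parameters have mean $\alpha_n$, which cancels the first-order error. The partitions that select these points are of the kind used by Birman and Solomyak [17].

## 2. Preliminaries

The following assumptions are those of [1] and remain in force.

- The mappings $D$ and $B_i$ are $\eta$- and $\theta_i$-inverse strongly monotone, and $0<\mu_i<2\theta_i$.
- The bifunction $F$ vanishes on the diagonal and satisfies $F(x,y)+F(y,x)\le0$. It is upper hemicontinuous in $x$, and convex and lower semicontinuous in $y$.
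- Each $T_i$ is a $k_i$-strict pseudocontraction, and $\Omega\ne\emptyset$.
- The steps satisfy $1=\alpha_0>\alpha_1>\cdots$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. We call such steps *admissible*.

We write $X\lesssim Y$ for $X\le cY$, and $X\asymp Y$ for a two-sided bound. Constants may depend on the data, the parameter sequences and the starting point.

Put $Q=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2)$. For $x\in C$ and $0<r<2\eta$, let $J_rx$ be the unique $u\in C$ such that

$$F(u,y)+\langle Dx,y-u\rangle+r^{-1}\langle y-u,u-x\rangle\ge0,\quad\forall y\in C.$$

Thus $J_r$ is $I-rD$ followed by the firmly nonexpansive resolvent of $F$ [18].

**Lemma 2** (see [2, 18, 19]). *The mappings $J_r$ and $Q$ are nonexpansive, $\mathrm{Fix}(J_r)=\mathrm{MEP}(F)$, and $\mathrm{Fix}(Q)=S^*$. There is $c_Q>0$ such that, for $x\in C$, $y\in\Omega$ and $r,r'\in(0,2\eta)$,*

$$\begin{aligned}\|J_rx-y\|^2&\le\|x-y\|^2-\big(1-\tfrac r{2\eta}\big)\|x-J_rx\|^2,\\ \|Qx-y\|^2&\le\|x-y\|^2-c_Q\|x-Qx\|^2,\\ \|J_{r'}x-J_rx\|&\le|r'/r-1|\,\|x-J_rx\|.\end{aligned}$$

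The first two inequalities are the usual ones for compositions of averaged mappings. For the third, put $u=J_rx$ and $u'=J_{r'}x$. Adding their defining inequalities gives $\|u-u'\|^2\le(r'/r-1)\langle x-u,u-u'\rangle$.

**Lemma 3** (see [19, 20, 21]). *The mappings $V_i=k_iI+(1-k_i)T_i$ and $V=\sum_{i\ge1}(\alpha_{i-1}-\alpha_i)V_i$ are nonexpansive, and $\mathrm{Fix}(V)=\bigcap_i\mathrm{Fix}(T_i)$. For every nonexpansive $T:C\to C$, the set $\mathrm{Fix}(T)$ is closed and convex, and $I-T$ is demiclosed at $0$.*

In particular, (3) has exactly one solution $z$, the fixed point of the contraction $P_\Omega[(f+\tau S)/(1+\tau)]$.

**Lemma 4** (see [22]). *If $a_n\ge0$, $t_n\in(0,1)$, $\sum t_n=\infty$, $b\ge0$, and $a_{n+1}\le(1-t_n)a_n+t_n(b+o(1))$, then $\limsup a_n\le b$.*

The next quantity depends on the steps alone.

**Definition 5.** The *window* at $k\ge1$ is
$$I_k=\{n\ge k:\ n-k<1/\alpha_k,\ \alpha_n\ge\alpha_k/2\}.$$
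A *cell* is an interval of integers $[j,j']$. Its *length* is $j'-j$, and its *area* is $(j'-j)(\alpha_j-\alpha_{j'})$. For $\delta>0$, the *loss factor* $m_k(\delta)$ is the least integer $m\ge1$ such that $I_k$ can be partitioned into at most $m$ cells, each of area at most $m^2\delta$.

Cells are *nonoverlapping* if they share at most endpoints.

**Lemma 6.** (i) *One has $m_k(\delta)\le2\lceil\delta^{-1/4}\rceil$.*

(ii) *If $m_k(\delta)\ge2$, there are integers $L\ge1$ and $M\ge(m_k(\delta)-1)/\log_2(2/\alpha_k)$ such that $I_k$ contains $M$ nonoverlapping cells with lengths in $[L,2L]$ and areas at least $M^2\delta$.*

*Proof.* (i) Let $p=\lceil\delta^{-1/4}\rceil$. Partition $I_k$ into at most $p$ cells of length at most $2/(p\alpha_k)$. Partition it also into at most $p$ cells on which $\alpha_n$ varies by at most $\alpha_k/p$. The common refinement has at most $2p$ cells, of area at most $2/p^2\le(2p)^2\delta$.

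(ii) Let $m=m_k(\delta)-1$ and $j_0=k$. Let $j_{t+1}$ be the first index of $I_k$ after $j_t$ for which $[j_t,j_{t+1}]$ has area greater than $m^2\delta$. If this process stops at $j_t$, it partitions $I_k$ into $t+1$ cells of area at most $m^2\delta$. Hence $j_0,\dots,j_m$ exist. The lengths of the $m$ cells $[j_t,j_{t+1}]$ fall into at most $\log_2(2/\alpha_k)$ dyadic classes. Keep the largest class. □

## 3. The Method and Its Convergence Properties

We first estimate the error of the method of [1] on one window, then sum over windows, and finally show that the resulting exponent is exact.

**Algorithm 7.** Starting from $x_1\in C$, compute

$$\begin{gathered}u_n=J_{r_n}x_n,\qquad z_n=Qu_n,\qquad y_n=P_C[\beta_nSx_n+(1-\beta_n)z_n],\\ x_{n+1}=P_C\Big[\alpha_nf(x_n)+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)V_iy_n\Big],\end{gathered}$$

where

(a) $\{\alpha_n\}$ is admissible;

(b) $\beta_n\in[0,1)$ and $\beta_n/\alpha_n\to\tau\in[0,\infty)$;

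(c) $\{r_n\}$ lies in a compact subinterval of $(0,2\eta)$.

Condition (c) is the form in which the bounds on $r_n$ are used in [1]. Theorem 15 of [1] omits the projection in $y_n$. That scheme is defined only when $y_n\in C$, and it then agrees with this one.

Fix $r\in(0,2\eta)$. For $0<a\le1/(1+\tau)$, the *implicit curve* $\xi_a$ is the fixed point of the $(1-(1-\rho)a)$-contraction

$$\Phi_ax=P_C\big[af(x)+(1-a)VP_C[\tau aSx+(1-\tau a)QJ_rx]\big].$$

It depends on the steps only through the weights in $V$, and so not at all when the $V_i$ coincide. Put

$$\begin{gathered}K(\lambda)=\lambda+\sup\{\|\xi_a-z\|:0<a\le\min(\lambda,1/(1+\tau))\},\\ \kappa_n=1-(1-\rho)\alpha_n,\qquad\Pi_n=\prod_{1\le j<n}\kappa_j.\end{gathered}$$

After a translation we may assume that $z=0$, and we do so in all lemmas and proofs. Then $P_C$, $Q$, $J_r$ and the $V_i$ fix $0$. With $q=f(0)$ and $s=S0$, inequality (3) says that $\langle q+\tau s,y\rangle\le0$ for $y\in\Omega$.

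For $a\ge0$ and $x\in C$, define

$$\begin{aligned}Y_nx&=\beta_n(Sx-s)+(1-\beta_n)QJ_{r_n}x,\\ E_{n,a}x&=\alpha_n(f(x)-q)+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)V_iP_C[Y_nx+a\tau s],\\ G_{n,a}x&=P_C[E_{n,a}x+aq],\\ h_n(a,x)&=\kappa_n(1-\alpha_n)\Big(\tau\langle s,Y_nx\rangle+\frac a2\tau^2\|s\|^2\Big)+\langle q,E_{n,a}x\rangle+\frac a2\|q\|^2.\end{aligned}$$

We allow $n=\infty$, with $\alpha_\infty=\beta_\infty=0$, $\kappa_\infty=1$ and $r_\infty=r$, and we write $G_a=G_{\infty,a}$ and $h=h_\infty$. The mappings $Y_n$ and $G_a$ are nonexpansive, and $G_0=VQJ_r$. Both $G_ax$ and $h(a,x)$ are Lipschitz in $(a,x)$ and vanish at $(0,0)$.

**Lemma 8.** *For $x,y\in C$, $a,b\ge0$ and $n\le\infty$,*

$$\begin{aligned}\|G_{n,a}x-G_{n,b}y\|^2\le{}&\kappa_n^2\|x-y\|^2+2(a-b)\big(h_n(a,x)-h_n(b,y)\big)\\&-\kappa_n(1-\alpha_n)\big(\|x-y\|^2-\|Y_nx-Y_ny\|^2\big).\end{aligned}\tag{7}$$

*For finite $n$,*

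$$\|x_{n+1}-G_{n,\alpha_n}x_n\|\le|\beta_n-\tau\alpha_n|\,\|s\|,\tag{8}$$

$$\|G_{n,a}x-G_ax\|+|h_n(a,x)-h(a,x)|\lesssim\alpha_n(\|x\|+a)+\|J_{r_n}x-J_rx\|.\tag{9}$$

*Proof.* The weights in $E_{n,a}$ add up to $1-\alpha_n$, and $\kappa_n=\alpha_n\rho+1-\alpha_n$. The triangle and Cauchy–Schwarz inequalities therefore give

$$\|E_{n,a}x-E_{n,b}y\|^2\le\kappa_n\big(\alpha_n\rho\|x-y\|^2+(1-\alpha_n)\|Y_nx-Y_ny+(a-b)\tau s\|^2\big).$$

Also $\|G_{n,a}x-G_{n,b}y\|^2\le\|E_{n,a}x-E_{n,b}y+(a-b)q\|^2$. Expanding the two squares that contain $a-b$ gives (7).

Estimate (8) follows from $y_n=P_C[Y_nx_n+\beta_ns]$. For (9), we have

$$\begin{aligned}\|Y_nx-Y_\infty x\|&\le2\beta_n\|x\|+\|J_{r_n}x-J_rx\|,\\ \|E_{n,a}x-E_{\infty,a}x\|&\le\|Y_nx-Y_\infty x\|+\alpha_n(2\|x\|+a\tau\|s\|).\end{aligned}$$

It remains to use $\beta_n\lesssim\alpha_n$ and $1-\kappa_n(1-\alpha_n)\le2\alpha_n$. □

Let $0<\lambda\le1$ and $0\le a\le\lambda$. Since $0\in C$, the mapping $G_a/(1+\lambda)$ is a contraction of $C$ into itself. Denote its fixed point by $\zeta_{a,\lambda}$, and put $\vartheta(\lambda)=h(\lambda,\zeta_{\lambda,\lambda})$.

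**Lemma 9.** (i) *The function $a\mapsto h(a,\zeta_{a,\lambda})$ is nondecreasing on $[0,\lambda]$, with values in $[0,\vartheta(\lambda)]$. Moreover, $\|\zeta_{\lambda,\lambda}\|^2\le\vartheta(\lambda)$.*

(ii) *One has $\|\zeta_{a,\lambda}\|+\vartheta(\lambda)\lesssim K(\lambda)$ and $\|\xi_a\|\lesssim\|\zeta_{a,a}\|+a$.*

(iii) *The function $K$ is bounded on $(0,1]$, and $K(\lambda)\to0$ as $\lambda\to0$.*

*Proof.* (i) Write $\zeta_a=\zeta_{a,\lambda}$, so that $G_a\zeta_a=(1+\lambda)\zeta_a$ and $\zeta_0=0$. Inequality (7) with $n=\infty$ gives
$$\lambda\|\zeta_a-\zeta_b\|^2\le(a-b)\big(h(a,\zeta_a)-h(b,\zeta_b)\big).$$
This proves (i). With $b=0$ it also gives $\|\zeta_a\|^2\lesssim\|\zeta_a\|+a$, so all the points $\zeta_{a,\lambda}$ lie in one bounded set.

(ii) For $0<a\le1/(1+\tau)$, the definitions give $\|\Phi_ax-G_ax\|\lesssim a(\|x\|+a)$. Hence

$$\begin{aligned}\lambda\|\zeta_{a,\lambda}-\xi_a\|&\le\|G_a\xi_a-\xi_a\|+\lambda\|\xi_a\|\lesssim\lambda K(\lambda),\\ (1-\rho)a\|\xi_a-\zeta_{a,a}\|&\le\|\Phi_a\zeta_{a,a}-\zeta_{a,a}\|\lesssim a(\|\zeta_{a,a}\|+a).\end{aligned}$$

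For larger $a$, boundedness gives $\|\zeta_{a,\lambda}\|\lesssim a$. The bound on $\vartheta$ follows because $h$ is Lipschitz.

(iii) Boundedness follows from (ii). Let $\zeta=\zeta_{a,a}$ and $a\to0$. We have $\|\zeta-G_0\zeta\|\lesssim a$ and
$$\|G_0\zeta\|\le\|QJ_r\zeta\|\le\|J_r\zeta\|\le\|\zeta\|.$$
By Lemma 2, $\zeta-J_r\zeta\to0$ and $J_r\zeta-QJ_r\zeta\to0$. Hence $\zeta-Q\zeta\to0$ and $\zeta-V\zeta\to0$. By Lemma 3, every weak cluster point of $\zeta$ lies in $\Omega$. Since
$$\|\zeta\|^2\le h(a,\zeta)=\langle q+\tau s,\zeta\rangle+o(1),$$
inequality (3) gives $\zeta\to0$. Now apply (ii). □

The next lemma is the central estimate. Its hypothesis is

$$r_n=r+O(\alpha_n),\qquad K(\alpha_n)+\sup_{j\ge n}|\beta_j/\alpha_j-\tau|\lesssim\delta_n,\tag{10}$$

where $\{\delta_n\}$ is a positive sequence. By Lemma 9, the second condition can always be met with $\delta_n\to0$.

**Lemma 10.** *Assume (10). Let $k'\in I_k$, and let $[k,k']$ be partitioned into at most $m$ cells of area at most $A$. Then*

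$$\|x_{k'+1}\|\le\frac{\Pi_{k'+1}}{\Pi_k}\|x_k\|+c\Big(m\delta_k+\sqrt{A\,\vartheta(\alpha_k)}\Big),$$

*where $c$ is independent of $k$, $k'$, $m$, $A$ and the partition.*

*Proof.* Put $\lambda=\alpha_k$, $\delta=\delta_k$, $\zeta_b=\zeta_{b,\lambda}$ and $\hat h(b)=h(b,\zeta_b)$. Note that $\lambda\lesssim\delta$ and that $I_k$ has at most $2/\lambda$ elements. For $n\ge k$ and $b\le\lambda$, Lemmas 2 and 9 and estimate (9) give

$$\|\zeta_b\|\lesssim\delta,\qquad\|G_{n,b}\zeta_b-\zeta_b\|+|h_n(b,\zeta_b)-\hat h(b)|\lesssim\lambda\delta.\tag{11}$$

Let $n$ lie in the cell $[j,j']$. Write $\alpha_n=p_n\alpha_j+(1-p_n)\alpha_{j'}$, with $p_n=1$ if $j=j'$. Let $b$ be the random variable equal to $\alpha_j$ with probability $p_n$ and to $\alpha_{j'}$ otherwise. Put $\bar\zeta_n=\mathbb E\zeta_b$.

Apply (7) to $(\alpha_n,x_n)$ and $(b,\zeta_b)$, drop its last term, and take expectations. Since $\mathbb Eb=\alpha_n$, the term $h_n(\alpha_n,x_n)$ cancels. By (11),

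$$\mathbb E\|G_{n,\alpha_n}x_n-G_{n,b}\zeta_b\|^2\le\kappa_n^2\,\mathbb E\|x_n-\zeta_b\|^2+2\,\mathbb E[(b-\alpha_n)\hat h(b)]+O(\lambda\delta^2).$$

Split each mean square into the squared distance to the mean and the variance. By (11), the variances of $\zeta_b$ and $G_{n,b}\zeta_b$ differ by $O(\lambda\delta^2)$, and their means differ by $O(\lambda\delta)$. Together with (8), this yields

$$\|x_{n+1}-\bar\zeta_n\|\le\big(\kappa_n^2\|x_n-\bar\zeta_n\|^2+\nu_n\big)^{1/2}+c_1\lambda\delta,\tag{12}$$

where $c_1$ is a constant and
$$\nu_n=2p_n(1-p_n)(\alpha_j-\alpha_{j'})\big(\hat h(\alpha_j)-\hat h(\alpha_{j'})\big)+c_1\lambda\delta^2\ge0.$$

The first term of $\nu_n$ vanishes at $n=j'$. Its sum over the cell is therefore at most $A(\hat h(\alpha_j)-\hat h(\alpha_{j'}))$. Since $\hat h$ is monotone,
$$\sum_{n=k}^{k'}\nu_n\le A\vartheta(\lambda)+2c_1\delta^2.$$

Within a cell, $\bar\zeta_n$ moves monotonically along a segment of length $O(\delta)$. Between cells it jumps by $O(\delta)$. Setting $\bar\zeta_{k'+1}=0$, we obtain
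$$\sum_{n=k}^{k'}\|\bar\zeta_{n+1}-\bar\zeta_n\|\lesssim m\delta.$$

Finally, $\sqrt{(X+Y)^2+\nu}\le X+\sqrt{Y^2+\nu}$ for $X,Y,\nu\ge0$. Induction in (12) thus gives

$$\|x_{k'+1}\|\le\frac{\Pi_{k'+1}}{\Pi_k}\|x_k-\bar\zeta_k\|+\sum_{n=k}^{k'}\big(c_1\lambda\delta+\|\bar\zeta_{n+1}-\bar\zeta_n\|\big)+\Big(\sum_{n=k}^{k'}\nu_n\Big)^{1/2}.$$

The preceding bounds finish the proof. □

**Theorem 11.** (i) *The sequence generated by Algorithm 7 converges strongly to the solution $z$ of (3).*

(ii) *Assume (10), and put $n_0=1$ and $n_{i+1}=1+\max I_{n_i}$. Then*

$$\|x_n-z\|\lesssim\Pi_n+\sum_{i:\,n_i<n}\frac{\Pi_n}{\Pi_{n_i}}\,m_{n_i}(\delta_{n_i})\,\delta_{n_i}.\tag{13}$$

*Proof.* (i) The sequence is bounded, because $\|x_{n+1}\|\le\kappa_n\|x_n\|+\alpha_n\|q\|+\beta_n\|s\|$ and $\beta_n\lesssim\alpha_n$. Put $d_n=\|x_n-J_{r_n}x_n\|$. Lemma 2 gives
$$\|J_{r_n}x_n-J_rx_n\|\lesssim d_n,\qquad\|x_n\|^2-\|Y_nx_n\|^2\gtrsim d_n^2.$$
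Use (7) with $(b,y)=(0,0)$, together with (8) and (9). For some $c>0$,

$$\|x_{n+1}\|^2\le\kappa_n\|x_n\|^2-cd_n^2+2\alpha_nh(0,x_n)+O(\alpha_nd_n)+o(\alpha_n).\tag{14}$$

Fix $a\in(0,1]$, and put $\zeta=\zeta_{a,a}$ and $e_n=\|x_n-\zeta\|^2$. Inequality (7) with index $\infty$ gives
$$\|G_0x_n-(1+a)\zeta\|^2\le e_n-2a\big(h(0,x_n)-\vartheta(a)\big).$$
By (8) and (9), $\|x_{n+1}-G_0x_n\|\lesssim\alpha_n+d_n$. Lemma 9 now yields
$$2h(0,x_n)\le\frac{e_n-e_{n+1}}a+c_1K(a)+c_1\frac{\alpha_n+d_n}a,$$
with $c_1$ independent of $a$ and $n$.

Insert this in (14), and put $\mathcal L_n=\|x_n\|^2+\alpha_ne_n/a$. For fixed $a$ we have $O(\alpha_nd_n)-cd_n^2\le O(\alpha_n^2)$. Since $\alpha_{n+1}\le\alpha_n$,
$$\mathcal L_{n+1}\le\kappa_n\mathcal L_n+\alpha_n\big(c_1K(a)+o(1)\big).$$
Lemma 4 gives $\limsup\|x_n\|^2\le c_1K(a)/(1-\rho)$. Let $a\to0$.

(ii) Let $k=n_i<n\le n_{i+1}$ and $m=m_k(\delta_k)$. Restrict the partition of Definition 5 to $[k,n-1]$. Since $\vartheta(\alpha_k)\lesssim\delta_k$, Lemma 10 with $A=m^2\delta_k$ gives
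$$\|x_n\|\le(\Pi_n/\Pi_k)\|x_k\|+O(m\delta_k).$$
Also $\Pi_n/\Pi_k\gtrsim1$, because $\sum_{j\in I_k}\alpha_j\le2$ and $\alpha_j\le\alpha_1<1$. Divide by $\Pi_n$ and iterate over the windows. □

We turn to lower bounds. By a *Halpern instance* we mean the data $F=0$, $D=B_1=B_2=0$, $S=I$, $f\equiv u\in C$, $x_1=u$, $k_i=0$ and $T_i=T$, with $T$ nonexpansive. For these data, Algorithm 7 and its curve reduce to (5), whatever $\beta_n$ and $r_n$ are.

**Lemma 12.** *Let the steps be admissible, and let $0<\gamma\le1$.*

(i) *Some Halpern instance in $\mathbb R$ satisfies (6) and $|x_n-z|\gtrsim\alpha_n^\gamma$ for all $n$.*

(ii) *Suppose that, for $k$ in an infinite set $\mathcal K$, the window $I_k$ contains $M_k$ nonoverlapping cells with lengths in $[L_k,2L_k]$ and areas at least $M_k^2\alpha_k^\gamma$. Here $L_k\ge1$ is an integer and $M_k\to\infty$. Then some Halpern instance in a separable Hilbert space satisfies (6) and*

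$$\max_{k\le n\le k+2/\alpha_k}\|x_n-z\|\gtrsim M_k\alpha_k^\gamma\quad\text{for infinitely many }k\in\mathcal K.$$

*Proof.* (i) Take $C=[0,1]$, $u=1$ and $Tx=x-\gamma x^{1/\gamma}$. This mapping is nondecreasing and nonexpansive, and $z=0$. The curve solves $a(1-\xi_a)=(1-a)\gamma\xi_a^{1/\gamma}$, so it increases with $a$ and $\xi_a\asymp a^\gamma$. By induction, $x_n\ge\xi_{\alpha_n}$.

(ii) We use one plane for each selected $k$. In that plane $T$ rotates about a small centre, which moves in resonance with the rotation as the steps decrease.

*Step 1: one window.* Fix a large $k\in\mathcal K$ and suppress the index. Put
$$\lambda=\alpha_k,\qquad\delta=\lambda^\gamma,\qquad R=M\delta,\qquad\ell=\frac{M^2\delta}{6L}.$$
The steps drop by at least $3\ell$ on each cell, and $ML\le1/\lambda$. On some cell they drop by at most $\lambda/(2M)$, whence $M^4\delta\le1$. For large $k$ it follows that

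$$R\le\delta^{3/4},\qquad\ell\ge2\lambda\delta,\qquad L\ell\ge2\delta.\tag{15}$$

Let $\Lambda\ge13$ be a large integer and $c_0\in(0,1)$ a small number. Both are absolute constants, fixed below. Keep every $\Lambda$-th cell. This gives cells $[j_t,j_t']$ for $0\le t\le M'=\lfloor(M-1)/\Lambda\rfloor$, with $j_t-j_{t-1}\ge\Lambda L$. Define the *zones*
$$Z_t=[a_t^-,a_t^+]=[\alpha_{j_t}-2\ell,\ \alpha_{j_t}-\ell].$$
They are disjoint, they lie in $(\lambda/2,\lambda)$, and $\alpha_{j_t'}\le a_t^--\ell$.

If $d\ge\Lambda L$, the mean of $1-\cos\omega d$ over $\omega\in[2\pi/(\Lambda L),4\pi/(\Lambda L)]$ is at least $1-1/\pi$. Hence for some such $\omega$, the number $U=e^{\mathrm i\omega}\ne1$ satisfies

$$\sum_{t=1}^{M'}|U^{-j_t}-U^{-j_{t-1}}|\ge M'/2,\qquad|1-U|\le\frac{4\pi}{\Lambda L}\le\frac1L.\tag{16}$$

For $1\le t\le M'$, choose $\psi_t\in\mathbb C$ with $|\psi_t|=c_0\delta$ and $\psi_t(U^{-j_t}-U^{-j_{t-1}})\ge0$. Let $\psi:[0,\infty)\to\mathbb C$ vanish above $Z_0$ and below $Z_{M'}$, and equal $\psi_t$ between $Z_t$ and $Z_{t-1}$. On each zone, interpolate by a rescaled copy of one fixed smooth monotone step function.

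Put $g=(1-U)\psi$. Then $|g'|=O(c_0/M^2)$ and $|g''|=O(c_0/(M^2\ell))$, with absolute constants. For small $c_0$,

$$|g'|\le1,\qquad R|g''|\le\frac{\delta}{M\ell}.\tag{17}$$

*Step 2: the mapping.* Thin out $\mathcal K$ so that all its members are large, $\delta_k\le1/4$, and consecutive members $k<k^+$ satisfy $k^+>k+2/\alpha_k$ and $\delta_{k^+}\le\delta_k/2$. The intervals $(\alpha_k/2,\alpha_k)$ are then disjoint.

Regard $H=\mathbb R\oplus\ell^2(\mathcal K;\mathbb C)$ as a real Hilbert space, and put
$$\mathcal B=\{w:|w_k|\le R_k\text{ for all }k\},\qquad C=[0,\infty)\times\mathcal B,\qquad u=(1,0).$$
Let $\mathbf U$ be the diagonal isometry with entries $U_k$, and let $\mathbf g=(g_k)_k$. By (17), $\mathbf g$ is $1$-Lipschitz.

Let $\varphi(a)$ be the integral over $[0,a]$ of the function that equals $\delta_k/(M_k\ell_k)$ on the zones of $k$ and vanishes elsewhere. The zones of $k$ contribute at most $\delta_k$ in total, so $\varphi(\alpha_k)\le2\delta_k$. Define
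$$\chi(a,w)=\varphi(a)+\langle\mathbf g'(a),\mathbf Uw\rangle\quad(a>0),\qquad\chi(0,w)=0.$$
For $w\in\mathcal B$, (17) shows that $\chi(\cdot,w)$ is nondecreasing. It equals $\varphi$ outside the interiors of the zones. Consequently it is continuous, and
$$0\le\chi(a,w)\le\min\{1/2,\ 2(2a)^\gamma\}.$$

Every point of $C$ is therefore uniquely of the form $(a+\chi(a,w),w)$ with $a\ge0$. Set
$$T_0\big(a+\chi(a,w),w\big)=\big(\chi(a,w),\ \mathbf Uw+\mathbf g(a)\big),\qquad T=P_CT_0.$$

Take two points with parameters $(a,w)$ and $(a',w')$, where $a,a'>0$, and let $\Delta$ denote differences. Integrate $\chi$ along the segment joining the parameters. Since $\partial_a\chi\ge0$,
$$\Delta a\,\Delta\chi\ge\langle\Delta\mathbf g,\mathbf U\Delta w\rangle.$$
Hence
$$\|\Delta T_0\|^2\le(\Delta\chi)^2+\|\Delta w\|^2+2\Delta a\,\Delta\chi+(\Delta a)^2=(\Delta a+\Delta\chi)^2+\|\Delta w\|^2.$$
By continuity this also holds when $a$ or $a'$ is $0$. Thus $T$ is nonexpansive. At a fixed point we have $a=0$ and $w=\mathbf Uw$, so $\mathrm{Fix}(T)=\{0\}$ and $z=0$.

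*Step 3: the curve.* Let $0<b\le1/2$ and $\xi_b=(a+\chi,w)$. The first coordinate of the equation for $\xi_b$ gives $a=b(1-\chi)\le b$.

The coordinate $w_k$ is the unique fixed point of $v\mapsto(1-b)P_k[U_kv+g_k(a)]$, where $P_k$ projects onto the disc of radius $R_k$. We claim that
$$w_k=\frac{(1-b)(1-U_k)}{1-(1-b)U_k}\,\psi_k(a).$$
Indeed, $|1-(1-b)U_k|^2=b^2+(1-b)|1-U_k|^2$. The displayed number thus has modulus at most $|\psi_k(a)|\le R_k/2$, and $P_k$ is inactive for it.

At most one $\psi_k(a)$ is nonzero, and for it $|\psi_k(a)|\le\delta_k\le(2a)^\gamma$. Therefore $\|\xi_b\|\lesssim b^\gamma$, which is (6).

*Step 4: passage through the zones.* Let $a_n$ be the parameter of $x_n$, and let $\chi_n$ be the corresponding value of $\chi$. The first coordinate of the iteration is

$$a_{n+1}+\chi_{n+1}=\alpha_n+(1-\alpha_n)\chi_n.\tag{18}$$

We claim that, for each $k\in\mathcal K$ and each of its zones,

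$$a_n\ge a_t^+\quad(n\le j_t),\qquad a_n\le a_t^-\quad(n\ge j_t+3L).\tag{19}$$

We have $a_1\ge1/2\ge a_t^+$. Suppose that $n<j_t$ and $a_n\ge a_t^+$. Then $\chi_n\ge\varphi(a_t^+)$. By (15), the right side of (18) is at least
$$\varphi(a_t^+)+\alpha_{j_t}(1-2\delta)\ge\varphi(a_t^+)+a_t^+.$$
Hence $a_{n+1}\ge a_t^+$. This proves the first assertion.

We prove the second by induction on $k\in\mathcal K$. First, $\chi_n\le2\delta$ for $n\ge k$. This is clear for the least $k$. For later $k$ it holds because $a_n$ is already below all zones of the preceding member.

Now let $n\ge j_t'$, so that $\alpha_n\le a_t^--\ell$. By (18), $a_n\le a_t^-$ implies $a_{n+1}\le a_t^-$. Also by (18), $a_{n+1}>a_t^-$ implies $\chi_{n+1}<\chi_n-\ell$. Since $\chi\ge0$ and $L\ell\ge2\delta$, the latter cannot happen $L$ times in succession. As $j_t'\le j_t+2L$, (19) follows.

*Step 5: resonance.* Fix $k\in\mathcal K$. For $n\ge k$, put
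$$\Gamma_n=\prod_{j=k}^{n-1}(1-\alpha_j),\qquad v_n=\sum_{j=k}^{n-1}\Gamma_j^{-1}\,(U^{-j-1}-U^{-j})\,\psi(a_j).$$
Let $n^*=j_{M'}+3L\le k+2/\lambda$. Then $1\le\Gamma_n^{-1}\le16$ on $[k,n^*]$. By (19), $\psi(a_j)=0$ for $j\le j_0$ and for $j\ge n^*$.

In $v_n$, replace $\psi(a_j)$ by $\psi_t$ when $j_{t-1}\le j<j_t$, and by $0$ for all other $j$. By (19), this changes at most $3L(M'+1)$ terms. By (16), the total change is $O(c_0\delta M'/\Lambda)$.

For $k\le j\le j'$, summation by parts gives
$$\Big|\sum_{n=j}^{j'-1}\Gamma_n^{-1}(U^{-n-1}-U^{-n})-\Gamma_j^{-1}(U^{-j'}-U^{-j})\Big|\le2(\Gamma_{j'}^{-1}-\Gamma_j^{-1}).$$
Using (16) and the choice of $\psi_t$, we conclude, with absolute constants, that
$$\sup_n|v_n|=O(c_0\delta M),\qquad|v_{n^*}|\ge c_0\delta\Big(\frac{M'}2-O(1)-O(M'/\Lambda)\Big).$$
Fix $\Lambda$ so large that $|v_{n^*}|\ge c_0\delta M'/4$ for large $k$. Fix $c_0$ so small that (17) holds and $\sup_n|v_n|\le R$.

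The $k$th coordinate of $x_n$ vanishes for $n\le k$. By induction it equals $\Gamma_nU^nv_n$ for $n\ge k$. Indeed, the $k$th coordinate of $T_0x_n$ is then $\Gamma_nU^{n+1}v_{n+1}$, which lies in the disc of radius $R$ and is unchanged by the projection. Hence $\|x_{n^*}\|\ge|v_{n^*}|/16\gtrsim M\delta$. □

For admissible steps and $0<\gamma\le1$, write $m_k=m_k(\alpha_k^\gamma)$ and define

$$\varpi=\liminf_{k\to\infty}\frac{-\log(m_k\alpha_k^\gamma)}{\log k}.\tag{20}$$

By Lemma 6, $\alpha_k^\gamma\le m_k\alpha_k^\gamma\le4\alpha_k^{3\gamma/4}$. Since $\sum\alpha_k=\infty$, we have $0\le\varpi\le\gamma$. If $\alpha_n\asymp1/n$, then $3\gamma/4\le\varpi\le\gamma$.

**Theorem 13.** *Let $0<\gamma\le1$. In Algorithm 7, assume that*

$$r_n=r+O(\alpha_n),\qquad\beta_n/\alpha_n=\tau+O(\alpha_n^\gamma),\tag{21}$$

*and that $(1-\rho)\liminf n\alpha_n>\varpi$. Then $\varpi$ is the exact worst-case exponent under (6), in the following sense.*

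(i) *For all data satisfying (6), $\|x_n-z\|=O(n^{-t})$ for every $t<\varpi$. One may take $t=\varpi$ if $m_k\alpha_k^\gamma=O(k^{-\varpi})$ and $\alpha_n\asymp n^{-\sigma}$ for some $\sigma\in(0,1]$.*

(ii) *There is a Halpern instance satisfying (6) for which $\|x_n-z\|=O(n^{-t})$ fails for every $t>\varpi$.*

*Proof.* The hypothesis gives $\alpha_n\gtrsim1/n$.

(i) Condition (10) holds with $\delta_n=\alpha_n^\gamma$. Suppose that $m_k\alpha_k^\gamma=O(k^{-t})$, where $0\le t\le\varpi$. Choose $t'$ with $\varpi<t'<(1-\rho)\liminf n\alpha_n$, and put $\iota=1-t/t'>0$. For $k\le n$ we have $\Pi_n/\Pi_k\lesssim(k/n)^{t'}$. Thus (13) gives
$$\|x_n\|\lesssim n^{-t}\Big(1+\sum_{i:\,n_i<n}(\Pi_n/\Pi_{n_i})^\iota\Big).$$

Consider first the windows with $\alpha_{n_{i+1}}\ge\alpha_{n_i}/2$. Each has at least $1/\alpha_{n_i}$ elements, so $\Pi_{n_{i+1}}/\Pi_{n_i}\le e^{-(1-\rho)/2}$. Together they contribute $O(1)$ to the sum.

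Across every other window the step is at least halved. There are $O(\log n)$ such windows, and each contributes at most $1$. Hence $\|x_n\|=O(n^{-t}\log n)$. This applies to every $t\in[0,\varpi)$, and negative $t$ are covered by boundedness. The first assertion follows.

If $\alpha_n\asymp n^{-\sigma}$, a window of the second kind contributes $O((\alpha_n/\alpha_{n_i})^{\iota t'/\sigma})$. These contributions are dominated by a geometric series, so the logarithm disappears.

(ii) Choose an infinite set $\mathcal K$ along which the lower limit in (20) is attained. If $m_k/\log(2/\alpha_k)$ is bounded on $\mathcal K$, use Lemma 12(i). Otherwise, pass to a subset on which it tends to infinity, and use Lemmas 6(ii) and 12(ii). In both cases we obtain an instance satisfying (6) with
$$\max_{k\le n\le k+2/\alpha_k}\|x_n-z\|\gtrsim\frac{m_k\alpha_k^\gamma}{\log(2/\alpha_k)}=k^{-\varpi+o(1)}$$
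for infinitely many $k\in\mathcal K$. In this range $n\asymp k$, which proves (ii). □

## 4. Applications

We now compute the exponent for particular steps. We say that *the exact worst-case order is $n^{-t}$* if two things hold: $\|x_n-z\|=O(n^{-t})$ for all data satisfying (6), and $\limsup n^t\|x_n-z\|>0$ for some Halpern instance satisfying (6).

**Corollary 14.** *Let $\alpha_n=(1+n/c)^{-\sigma}$, where $c>0$ and $0<\sigma\le1$. Assume (21), and if $\sigma=1$ assume also that $(1-\rho)c>3\gamma/4$. Then the exact worst-case order is $n^{-\varpi}$, where*
$$\varpi=\min\Big\{\sigma\gamma,\ \frac{1-\sigma+3\sigma\gamma}4\Big\}.$$
*In particular, it is $n^{-3\gamma/4}$ for Halpern's iteration with $\alpha_n=1/(n+1)$.*

*Proof.* Here $|I_k|\asymp k^\sigma$, and a cell of length $L$ in $I_k$ has area $\asymp L^2k^{-\sigma-1}$. Put $p=(\sigma+\sigma\gamma-1)/4$. Partitions into nearly equal cells give $m_k\lesssim\max(1,k^p)$. Conversely, a partition into $m$ cells with $m\le|I_k|/2$ has a cell of length $\gtrsim k^\sigma/m$. Hence $m_k\asymp\max(1,k^p)$. This gives $\varpi$, and Theorem 13(i) gives the upper bound.

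If $p\le0$, the lower bound is Lemma 12(i). If $p>0$, take $M_k=\lfloor c'k^p\rfloor$ consecutive cells of length $\lfloor(|I_k|-1)/M_k\rfloor$. Their areas are $\asymp k^{\sigma-1}/M_k^2$, and so exceed $M_k^2\alpha_k^\gamma$ when $c'$ is small. Apply Lemma 12(ii). □

The best exponent in Corollary 14 is $\max\{\gamma/(1+\gamma),3\gamma/4\}$, which is less than $\gamma$. The next result shows that steps with long plateaus do better.

**Corollary 15.** *Let $0\le\varepsilon\le\gamma/4$ and $(1-\rho)c>\gamma$. Divide each block $[2^j,2^{j+1})$ into $2^{\lfloor\varepsilon j\rfloor}$ equal intervals, called plateaus. Let $\bar n$ be the first index of the plateau containing $n$, and put*
$$\alpha_n=\frac{c}{c+\bar n-2^{-n}}\qquad(n\ge1).$$
*Under (21), the exact worst-case order is $n^{-(\gamma-\varepsilon)}$. For $\varepsilon=0$ it is $n^{-\gamma}$, and no admissible steps give a worst-case exponent larger than $\gamma$.*

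*Proof.* These steps are admissible, $\alpha_n\asymp1/n$, and $\liminf n\alpha_n\ge c$. The window $I_k$ meets $O(k^\varepsilon)$ plateaus, each in a cell of area $O(k2^{-k})$. Hence $m_k\lesssim k^\varepsilon$. The proof of Theorem 13(i), with $t=\gamma-\varepsilon$, gives the upper bound.

For $\varepsilon=0$, the lower bound is Lemma 12(i). For $\varepsilon>0$ we have $|I_k|\asymp k$. Take $M_k=\lfloor c'k^\varepsilon\rfloor$ consecutive cells of length $L=\lfloor(|I_k|-1)/M_k\rfloor$. If $c'$ is small, $L$ is at least twice the size of any plateau meeting $I_k$. Each cell then has area $\gtrsim L^2/k^2\asymp M_k^{-2}$. Since $4\varepsilon\le\gamma$, this exceeds $M_k^2\alpha_k^\gamma$ for small $c'$. Apply Lemma 12(ii).

The last assertion follows from Lemma 12(i) and $\sum\alpha_n=\infty$. □

For comparison, when $\tau>0$ the second condition in (4) gives $\beta_n^{-2}-\beta_{n-1}^{-2}=O(1)$, and hence $\alpha_n\gtrsim n^{-1/2}$. By Lemma 12(i), no parameters allowed by Theorem 15 of [1] can guarantee more than $n^{-\gamma/2}$ under (6). Corollary 15 doubles this exponent.

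Our last result recovers, for Algorithm 7, rates of the type proved in [10, 11]. It shows that under an error bound no loss factor occurs at the order $\nu/2$.

**Corollary 16.** *Suppose that $\operatorname{dist}(x,\Omega)\lesssim\|x-VQJ_rx\|^\nu$ for $x\in C$ near $z$, where $0<\nu\le1$. Then (6) holds with $\gamma=\nu/2$. If also (21) holds for this $\gamma$, $\alpha_n\asymp n^{-\sigma}$ with $0<\sigma\le1$, and $(1-\rho)\liminf n\alpha_n>\nu/2$, then $\|x_n-z\|=O(\alpha_n^{\nu/2})$.*

*Proof.* Let $\zeta=\zeta_{a,a}$. By the proof of Lemma 9, $\zeta\to0$ and $\|\zeta-G_0\zeta\|\lesssim a$. Thus $\operatorname{dist}(\zeta,\Omega)\lesssim a^\nu$. The function $h$ is Lipschitz, and $h(0,y)=\langle q+\tau s,y\rangle\le0$ on $\Omega$. Hence $\|\zeta\|^2\le\vartheta(a)\lesssim a^\nu$, and Lemma 9(ii) gives (6).

Every window has area at most $1$. Lemma 10 with $m=A=1$ and $\delta_k=\alpha_k^{\nu/2}$ therefore gives (13) with every loss factor replaced by $1$. Sum as in the proof of Theorem 13(i), with $t=\sigma\nu/2$ and $\nu/2<t'<(1-\rho)\liminf n\alpha_n$. □

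## 5. Conclusions

The method of [1] converges strongly under conditions (a)–(c) of Algorithm 7. Under the source condition (6) and the parameter assumptions of Theorem 13, its worst-case exponent is the number (20). This exponent depends on the fine structure of the steps as well as on their size: steps of order $1/n$ realize every value from $3\gamma/4$ to $\gamma$.

For general steps, our upper and lower bounds have the same exponent but may differ by logarithmic factors. For the steps of Corollaries 14 and 15 they agree up to constants. The examples of Lemma 12(ii) are infinite-dimensional and attain their bounds along subsequences. The case $\beta_n/\alpha_n\to\infty$ is not treated.
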